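\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thecorollary}{1.\Alph{corollary}}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Bell}{\mathrm{Bell}}

\title{Concatenated Codes Achieve the Capacity\\ of DNA Storage under Arbitrary Read Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a DNA storage channel in which $M$ strands of length $L=\Theta(\log M)$ are drawn uniformly $cM$ times, for fixed $c$, and each draw passes independently through a read channel. For binary substitution errors, Lenz, Welter, and Puchinger showed that concatenated codes come close to the capacity if many strands form one inner block and the reads can be clustered. A positive gap remains. We close this gap with multilevel concatenated codes that have one strand per inner block, hard-decision Reed--Solomon outer decoders, and no clustering stage. The result holds for every discrete read channel, with or without memory: at average error probability $1/L$, the rate is within $O(\log L/L)$ of the best rate of any code. If the read channel can be evaluated and sampled, then decoding and a randomized code construction take time polynomial in $M$, with a degree that depends only on the alphabet size and on $L/\log M$. As a consequence, we obtain a limit formula for the capacity under independent insertions, deletions, and substitutions.
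\end{abstract}

\section{Introduction}
A DNA archive is a pool of many short molecules. The reader cannot address them. It samples the pool, so that some strands are seen several times and others never, and it receives each sample with errors and without its origin. A code therefore has to deal with two unknowns besides the errors: which reads belong together, and how much they reveal about their strand.

The capacity of this channel was found in \cite{heckel} for error-free reads and in \cite{upper,achieving,drawing} for substitution errors of sufficiently low probability. Weinberger and Merhav \cite{wm} gave bounds for general memoryless read channels (see Remark~\ref{rem:wm}). Recently, Liu and Raviv \cite{lr} settled all noise levels for binary symmetric errors when each strand is read exactly once, and Goyal \emph{et al.} \cite{goyal} treated binary symmetric synthesis errors in a restricted range of parameters. Practical codes for insertions and deletions are given in \cite{welter}. We are not aware of a capacity result for the multi-draw channel with such errors.

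Efficient codes are the subject of Lenz, Welter, and Puchinger \cite{lwp}. Their decoder clusters the reads, decodes an index for each cluster, and then decodes inner blocks of $K$ strands and one outer code. Their main theorem gives the resulting rates for binary substitution errors, under a condition that makes clustering possible. These rates stay below the capacity even for $K\to\infty$, and searching the random inner code takes time $M^{\Theta(K)}$. Wang and Guruswami \cite{gw} reach the capacity with a low-complexity layered scheme that decodes the most frequently drawn strands first. Their result \cite[Theorem~7]{gw} concerns memoryless symmetric channels and assumes that a genie supplies the clusters.

In this work, we show that concatenated codes with $K=1$ achieve the capacity in polynomial time, with no genie and no assumption on the errors within a read. We assign to each candidate strand a \emph{score} that is computed from the whole unclustered pool. A multilevel code stores as many bits per strand as the expected score, up to $O(\log L)$, and we prove that no code stores more. The construction builds on generalized concatenation \cite{bz,zinoviev}, on the decoding order of \cite{gw}, and on the use of a separate inner code for each position \cite{codedindex}. The new ingredients are the score, the bound on false alarms that replaces clustering, and a converse for arbitrary read channels.

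\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Logarithms are binary, and $h$ is the binary entropy function. Unless stated otherwise, the constants in $O(\cdot)$, $\Omega(\cdot)$, $o(\cdot)$, and ``large $L$'' depend only on the parameters $q,\beta,c$ below. In particular, they do not depend on the read channel.

\subsection{Channel Model}\label{ssec:model}
Let $\Sigma$ be an alphabet of size $q\ge2$ and $\cX\subseteq\Sigma^L$ a nonempty set of admissible strands. A \emph{read channel} is any transition law $W(y|x)$ from $\cX$ to a countable set $\cY$. The input of the storage channel is $\x=(x_1,\dots,x_M)\in\cX^M$. Its output consists of $N$ independent reads
\[
Y_j\sim W(\cdot|x_{I_j}),\qquad j\in[N],
\]
where the origins $I_j$ are independent, uniform on $[M]$, and hidden. We fix $0<\beta<\log q$ and $c>0$, and let $M=2^{\beta L}$ and $N=cM$, both treated as integers. We abbreviate
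\[
m=\log M=\beta L,\qquad \lambda=L\log q .
\]
The model of \cite{lwp} is the case where $\cX=\{0,1\}^L$ and $W$ is a binary symmetric channel (BSC).

A code of rate $R$ maps $2^{RML}$ messages to $\cX^M$. Error probabilities are averaged over the messages. For a sequence of read channels indexed by $L$, the capacity $C$ is the supremum of the rates that are achievable with vanishing error probability. In running times, we charge unit cost for an operation on real numbers, a table look-up, an evaluation of $W(y|x)$, and a random sample from $W(\cdot|x)$ or from $[0,1]$.

Let $p_c(d)=\e^{-c}c^d/d!$. In the \emph{Poisson model}, the strands are drawn independent numbers of times with law $p_c$. Conditioning on $N$ draws in total, which has probability at least $1/(\e\sqrt N)$, gives the actual model. Hence, for every event $\mathcal E$ determined by the strands and their respective lists of reads,
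\begin{equation}\label{eq:poisson}
\Pr(\mathcal E)\le \e\sqrt N\,\Pr\nolimits_{\mathrm{Poisson}}(\mathcal E),
\end{equation}
cf.\ \cite[Ch.~5]{mu}. We also use Hoeffding's inequality: a sum of $n$ independent variables in $[0,H]$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nH^2))$, and likewise for the lower tail.

\subsection{Channel Capacity and Related Quantities}\label{ssec:score}
Let $P$ be a distribution on $\cX$. For a family of reads $y_B=(y_j)_{j\in B}$, put
\[
W(y_B|x)=\prod_{j\in B}W(y_j|x),\quad Q_P(y_B)=\sum_xP(x)W(y_B|x).
\]
For $P(x)>0$, the information density is
\[
\imath_P(x;y_B)=\log\frac{W(y_B|x)}{Q_P(y_B)}\le\log\frac1{P(x)},
\]
with value $-\infty$ if the numerator vanishes. We define
\begin{align}
F_P(x;y_S)&=\min_{\pi}\sum_{B\in\pi}\big(\imath_P(x;y_B)-m\big),\label{eq:F}\\
G_P(x;y_S)&=\max_{S'\subseteq S}F_P(x;y_{S'}),\label{eq:G}
\end{align}
where $\pi$ runs over the partitions of $S$ into nonempty blocks and $F_P(x;y_\emptyset)=0$. We call $G_P$ the \emph{score}. The minimum accounts for the fact that a wrong candidate can collect supporting reads from several stored strands, with $M=2^m$ choices for each of them.

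The score can only grow when reads are added. The empty set and the one-block partition show that
\begin{equation}\label{eq:range}
0\le G_P(x;y_S)\le\log(1/P(x)).
\end{equation}
Let $d\sim p_c$, and let $Y_1,\dots,Y_d$ be independent reads of $x$. Set
\begin{gather*}
f_P(x)=\Exp\,G_P(x;Y_{[d]}),\\
\Phi(P)=\sum_xP(x)f_P(x),\qquad \Phi^*=\sup_P\Phi(P).
\end{gather*}
The quantity $\Phi^*$ involves a single strand, and we will see that $\Phi^*/L$ is the optimal rate.

If $P\ge P'/T$ pointwise for some $T\ge1$, then $Q_P\ge Q_{P'}/T$. A partition of at most $d$ reads has at most $d$ blocks, so
\begin{equation}\label{eq:mix}
f_P(x)\le f_{P'}(x)+c\log T\quad\text{whenever }P'(x)>0.
\end{equation}

\subsection{Concatenated Coding Scheme}\label{ssec:scheme}
The scheme depends on a distribution $P$ and on the parameters in Table~\ref{tab:param}. Let $G$ be the score of a strand $X\sim P$ on $d\sim p_c$ reads of its own, so that $\Exp G=\Phi(P)$. For each level $\ell\in[J]$, put $\theta_\ell=\Pr(G>(\ell+1)w)$ and choose an integer $k_\ell\ge0$ with
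\begin{equation}\label{eq:dim}
n(\theta_\ell-8/L)\le k_\ell\le n(\theta_\ell-5/L)^+ .
\end{equation}

We form $\lfloor M/n\rfloor$ groups of $n$ strands. For each group and each level $\ell$, we encode $k_\ell w$ data bits with an $[n,k_\ell]$ Reed--Solomon code over $\F=\F_{2^w}$ and hand one code symbol to each strand of the group. Strand $i$ thus obtains a label $v_i=(v_{i,1},\dots,v_{i,J})\in\F^J$. Strands outside the groups get the zero label.

The inner encoder of strand $i$ is a table $E_i:\F^J\to\cX$, and we store $E_i(v_i)$. All entries of all tables are drawn independently from $P$, once, when the code is constructed. The strands have no index field.

\begin{table}
\centering
\caption{Parameters of the coding scheme}\label{tab:param}
\begin{tabular}{cll}
\toprule
Param. & Description & Value\\
\midrule
$w$ & Bits per level & $\lceil4\log L\rceil$\\
$n$ & Length of the outer codes & $2^w$\\
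$J$ & Number of levels & $\lfloor\lambda/w\rfloor$\\
$k_\ell$ & Outer dimension at level $\ell$ & see \eqref{eq:dim}\\
$D$ & Largest number of reads scored & $\lceil L/\sqrt{\log\log L}\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Decoding Procedure}\label{ssec:decoding}
First, for each $x$ with $P(x)>0$, the decoder finds the set
\[
A(x)=\{j\in[N]:\imath_P(x;y_j)>m\}.
\]
If $j\in S\setminus A(x)$, then making $\{j\}$ a block in \eqref{eq:F} shows that $F_P(x;y_S)\le F_P(x;y_{S\setminus\{j\}})$. Therefore
\[
G_P(x;y_{[N]})=G_P(x;y_{A(x)}).
\]
The decoder sets $\widetilde G(x)$ to this value if $|A(x)|\le D$, and to $0$ otherwise.

Next, it processes the levels in the order $\ell=J,\dots,1$. At level $\ell$, the symbols $v_{i,\ell+1},\dots,v_{i,J}$ have been decoded, which leaves $2^{\ell w}$ candidate labels $v$ for strand $i$. A candidate is \emph{accepted} if
\[
\widetilde G(E_i(v))>(\ell+1)w .
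\]
If exactly one candidate is accepted, the inner decoder outputs its $\ell$-th symbol. Otherwise it outputs an erasure. An errors-and-erasures decoder then recovers the outer codeword of level $\ell$ in each group. Levels with $k_\ell=0$ need no decoding.

\section{Achievable Rates Using Hard-decision Decoded Multilevel Codes}
Section~\ref{ssec:main} states the theorem and evaluates it for specific channels. Section~\ref{ssec:lemmas} contains the lemmas, and Section~\ref{ssec:proof} combines them.

\subsection{Main Statement and Discussion}\label{ssec:main}

\begin{theorem}\label{thm:main}
Fix $q\ge2$, $0<\beta<\log q$, and $c>0$. There are constants $a$ and $L_0$ such that the following holds for all $L\ge L_0$ and every read channel $W$ as in Section~\ref{ssec:model}.

(i) There is a concatenated code as in Sections~\ref{ssec:scheme} and~\ref{ssec:decoding} with error probability at most $1/L$ and rate
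\[
R\ge\frac{\Phi^*-a\log L}{L}.
\]
Encoding takes time $ML^{O(1)}$, and decoding takes time $q^{(2+o(1))L}=M^{2\log(q)/\beta+o(1)}$. A randomized algorithm with expected running time $q^{2L}L^{O(1)}$ outputs such a code with probability $1-O(L^{-2})$.

(ii) Every code of rate
\[
R\ge\frac{\Phi^*+a\log L}{L},
\]
with any decoder, is decoded correctly with probability at most $\exp(-M/(aL^2))$. This remains true if $\Phi^*$ is replaced by $\max_xf_P(x)$, for any $P$ with $\min_xP(x)\ge q^{-2L}$.
\end{theorem}

Thus $C=\liminf_{L\to\infty}\Phi^*/L$ for every sequence of read channels.

\begin{remark}
The theorem covers bursts, context-dependent errors, and constraints on the stored strands. It does need the reads to be independent given the strands, so it excludes the shared synthesis errors of \cite{goyal}. It is also an asymptotic statement. The degree of the decoding time does not depend on $c$, on $W$, or on the gap to capacity, but it is large for small $\beta$, and $L_0$ grows quickly with $c$.
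\end{remark}

We now evaluate the capacity for insertions, deletions, and substitutions. Call $W$ \emph{symbolwise} if $\cX=\Sigma^L$ and a read is obtained by replacing each symbol, independently, by a random and possibly empty string over a finite alphabet. The law of this string depends only on the symbol, and its expected length is at most some $\nu\in(0,\infty)$.

For a distribution $\mu$ on $\Sigma^b$, let $X\sim\mu$ have independent reads $Y_1,Y_2,\dots$, and define
\begin{align*}
r_d(\mu)&=\tfrac1b I(X;Y_1,\dots,Y_d),\\
\gamma_d(\mu)&=\min\{r_d(\mu)-\beta,\ d(r_1(\mu)-\beta)\},\\
\Psi_b&=\sup_\mu\sum_{d\ge1}p_c(d)\,\gamma_d(\mu)^+ .
\end{align*}

\begin{corollary}\label{cor:ids}
For a symbolwise read channel, $\Phi^*/L$ converges to $C$, and for every $b\ge1$,
\[
\Psi_b-\frac{c\log(\e(1+\nu b))}{b}\le C\le\Psi_b .
\]
In particular, $C=\lim_{b\to\infty}\Psi_b$. If every symbol is replaced by exactly one symbol, then $C=\Psi_1$.
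\end{corollary}

\begin{proof}
Here the constants may also depend on $b$. The increment $I(X;Y_{d+1}|Y_{[d]})=I(X;Y_1)-I(Y_{d+1};Y_{[d]})$ is nonnegative and nonincreasing in $d$. So $r_d$ is nondecreasing and concave. For $k=(1-t)+td$ with $t\in[0,1]$, this gives
\[
r_k-\beta\ge(1-t)(r_1-\beta)+t(r_d-\beta)\ge k\gamma_d/d .
\]
Summing over the blocks of a partition of $[d]$, and noting that the two trivial partitions give the two terms in $\gamma_d$, we get
\[
\min_\pi\sum_{B\in\pi}(r_{|B|}-\beta)=\gamma_d .
\]
Moreover, $\gamma_d^+$ is nondecreasing in $d$. Consequently, replacing each $\imath_P(x;y_B)$ by $Lr_{|B|}$ in \eqref{eq:F} and \eqref{eq:G} turns the score of $d$ reads into $L\gamma_d^+$.

Following \cite{dobrushin,fd}, cut a strand into $\lfloor L/b\rfloor$ segments of length $b$ and a remainder. A \emph{marked} read $(Y_j,U_j)$ also contains the list $U_j$ of the output lengths of the segments. Let $P_\mu$ draw the segments independently from $\mu$ and the remainder uniformly. Under $P_\mu$, the information density $\tilde\imath_B$ of the marked reads in $B$ is a sum of one term per segment and one for the remainder. Like every information density, each term is below $-t$ with probability at most $2^{-t}$, given the input.

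\emph{Upper bound.} Consider the marked channel. Let $P$ be the average of $P_\tau$ over the at most $(L+1)^{q^b}$ empirical distributions $\tau$ of the segments. If $x$ has empirical distribution $\tau$, then $P_\tau(x)\ge q^{-L}$. Hence $P\ge q^{-2L}$ for large $L$, and $f_P(x)\le f_{P_\tau}(x)+O(\log L)$ by \eqref{eq:mix}.

Given this $x$, the segment terms of $\tilde\imath_B$ under $P_\tau$ are independent, and their means add up to at most $Lr_{|B|}(\tau)$. Each is at most $\log L$, because $\tau$ gives mass at least $1/L$ to each segment of $x$. So each has variance $O(\log^2L)$. The remainder term is at most $b\log q$. Thus $\xi_B=(\tilde\imath_B-Lr_{|B|}(\tau))^+$ has mean $O(\sqrt L\log L)$, uniformly in $x$ and $B$.

The score under $P_\tau$ is at most $L\gamma_d(\tau)^++\sum_{B\subseteq[d]}\xi_B$, and $\Exp2^d=\e^c$. Therefore $\max_xf_P(x)\le L\Psi_b+o(L)$. A code for $W$ is also a code for the marked channel. Part (i) of the theorem for $W$ and part (ii) for the marked channel now give $\limsup\Phi^*/L\le\Psi_b$.

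\emph{Lower bound.} Let $X\sim P_\mu$. Each term of $\tilde\imath_B$ exceeds $t$ with probability at most $q^b2^{-t}$, so it has a bounded second moment. Hence $\Exp|\tilde\imath_B-Lr_{|B|}(\mu)|=O(\sqrt L)$, uniformly in $B$.

Let $\rho$ be the product of $\lfloor L/b\rfloor$ geometric distributions on $\{0,1,\dots\}$ with mean $\nu b$. Then
\[
\Exp\log(1/\rho(U_j))\le (L/b)\log(\e(1+\nu b)).
\]
Put $\zeta_B=\log\big(\prod_{j\in B}\rho(U_j)/\Pr(U_B|Y_B)\big)$. Since $\Exp2^{\zeta_B}\le1$, we have $\Exp\zeta_B^+\le\log\e$. The unmarked density satisfies
\begin{align*}
\imath_{P_\mu}(X;Y_B)&=\tilde\imath_B-\log\frac{\Pr(U_B|X,Y_B)}{\Pr(U_B|Y_B)}\\
&\ge\tilde\imath_B-\zeta_B-\sum_{j\in B}\log\frac1{\rho(U_j)} .
\end{align*}
The blocks of a partition are disjoint, so the score is at least
\[
L\gamma_d(\mu)^+-\sum_{B\subseteq[d]}\big(|\tilde\imath_B-Lr_{|B|}|+\zeta_B^+\big)-\sum_{j=1}^d\log\frac1{\rho(U_j)} .
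\]
Taking expectations and optimizing over $\mu$ shows that $\liminf\Phi^*/L\ge\Psi_b-(c/b)\log(\e(1+\nu b))$.

Letting $b\to\infty$ in the two bounds proves convergence. If each symbol yields exactly one symbol, the marks are constant. We may then take $b=1$ and a point mass for $\rho$, and the bounds coincide.
\end{proof}

Now let $W$ be the BSC with crossover probability $0<p<1/2$, and let $C_d$ be the capacity of $d$ independent observations of one bit. For $p<1/4$, the hypothesis of \cite[Theorem~1]{lwp} implies $\beta<1-h(2p)$. That theorem gives rates $R_{\rm in}R_{\rm out}(1-\beta/R_{\rm ix})$, where $R_{\rm out}$ is below the probability that the average of $K$ independent copies of $C_d\mathbf 1\{C_d>R_{\rm ix}\}$, $d\sim p_c$, exceeds $R_{\rm in}$. By Markov's inequality, for every $K$ these rates are at most
\[
R_{\max}=\max_{d^*\ge1}\sum_{d\ge d^*}p_c(d)\,C_d\Big(1-\frac{\beta}{C_{d^*}}\Big),
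\]
which is their limit for $K\to\infty$ in \cite{lwp}. We also write
\[
C^\circ=\sum_{d\ge1}p_c(d)(C_d-\beta),\qquad\beta^*=1-h(2p(1-p)),
\]
where $C^\circ$ is the low-noise capacity of \cite{upper,achieving}.

\begin{corollary}\label{cor:bsc}
For the BSC with $0<p<1/2$, and for all $0<\beta<1$ and $c>0$, the codes of Theorem~\ref{thm:main} achieve the capacity
\[
C=\sum_{d\ge1}p_c(d)\big(\min\{C_d-\beta,\ d(C_1-\beta)\}\big)^+ .
\]
If $\beta\le\beta^*$, then $C=C^\circ>R_{\max}$. This includes the whole range of \cite[Theorem~1]{lwp} for $p<1/4$. If $\beta^*<\beta<C_1$, then $0<C<C^\circ$. If $\beta\ge C_1$, then $C=0$.
\end{corollary}

\begin{proof}
For $b=1$, the uniform distribution maximizes all $r_d$ at once, which gives the formula. A direct calculation yields $2C_1-C_2=\beta^*<C_1$. If $\beta\le\beta^*$, then concavity gives
\[
C_d-C_1\le(d-1)(C_2-C_1)\le(d-1)(C_1-\beta),
\]
so $C=C^\circ$. Since $C_d$ is strictly increasing, $C_d(1-\beta/C_{d^*})\le C_d-\beta$ for $d\ge d^*$, with strict inequality for $d>d^*$. Hence $R_{\max}<C^\circ$. For $p<1/4$ we have $1-h(2p)<\beta^*$. If $\beta^*<\beta<C_1$, all terms are positive and the term $d=2$ is smaller than in $C^\circ$. If $\beta\ge C_1$, all terms vanish.
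\end{proof}

\begin{remark}\label{rem:wm}
In \cite[Theorem~5]{wm}, $C^\circ$ is stated as a lower bound on $C$ without any restriction on the noise. Corollary~\ref{cor:bsc} shows that a restriction is needed. For random codes this can be checked separately. If $\beta>C_1$ and the strands $\mathbf X$ are independent and uniform, soft covering \cite{wyner} gives $I(\mathbf X;Y_1)=o(L)$. The reads are independent given $\mathbf X$, so $I(\mathbf X;Y_{[N]})\le NI(\mathbf X;Y_1)=o(ML)$. Yet $C^\circ>0$ for large $c$. Our proofs use no result of \cite{wm}.
\end{remark}

\subsection{Lemmas}\label{ssec:lemmas}
Throughout this subsection, $L$ is large. Lemmas~\ref{lem:alarm} and~\ref{lem:code} analyze the scheme for a given $P$. Lemmas~\ref{lem:sketch} and~\ref{lem:converse} bound the size of arbitrary codes, and Lemma~\ref{lem:balance} finds a $P$ for which the two bounds meet.

The first lemma takes the place of clustering. It says that an unrelated candidate rarely gets a high score, although it may use any subset of the pool.

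\begin{lemma}\label{lem:alarm}
Let the stored strands $X_1,\dots,X_M$ be independent with law $P$, and put $Z=\sum_xP(x)2^{G_P(x;Y_{[N]})}$. Then
\[
\Exp Z\le\exp(\e^c-1),\qquad\Pr\big(\exists i:|A(X_i)|>D\big)\le1/M .
\]
\end{lemma}

\begin{proof}
Let $\Bell(k)$ be the number of partitions of a $k$-set, and recall that $\sum_k\Bell(k)z^k/k!=\exp(\e^z-1)$. For $S\subseteq[N]$, let $\Pi_S$ be the partition of $S$ according to the origins $I_j$. For fixed $x$ with $P(x)>0$,
\[
2^{G_P(x;Y_{[N]})}\le\sum_{S\subseteq[N]}\ \prod_{B\in\Pi_S}\frac{2^{\imath_P(x;Y_B)}}{M}.
\]
Given the origins, the families $Y_B$, $B\in\Pi_S$, are independent with law $Q_P$. Each numerator has mean $1$, so the product has conditional mean $M^{-|\Pi_S|}$. Also $\Pr(\Pi_S=\pi)\le M^{|\pi|-|S|}$. It follows that
\[
\Exp\,2^{G_P(x;Y_{[N]})}\le\sum_k\binom Nk\frac{\Bell(k)}{M^k}\le\exp(\e^c-1).
\]

For the second claim, fix $i$, condition on $X_i$, and fix $S$ with $|S|=D$. Each assignment of origins to $S$ has probability $M^{-D}$. Given the assignment, the first reads of the blocks with origin other than $i$ are independent with law $Q_P$. By Markov's inequality, each of them lies in $A(X_i)$ with probability at most $1/M$. Summing over the origin of a block thus contributes a factor of at most $1+(M-1)/M\le2$. Hence $\Pr(S\subseteq A(X_i))\le2^D\Bell(D)M^{-D}$, and
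\[
\Pr(|A(X_i)|\ge D)\le(2c)^D\frac{\Bell(D)}{D!}\le\Big(\frac{2\e c}{\ln D}\Big)^D,
\]
where we used the generating function at $z=\ln D$. The logarithm of the right-hand side is $-(1+o(1))L\sqrt{\log\log L}$, which is below $-2m$. A union bound over $i$ finishes the proof.
\end{proof}

The score of a stored strand varies with its number of reads and need not concentrate. The levels collect its expectation nonetheless.

\begin{lemma}\label{lem:code}
For every $P$ and every choice \eqref{eq:dim}, the scheme stores at least $M(\Phi(P)-O(\log L))$ bits. With probability $1-O(L^{-2})$ over the tables, its error probability is at most $1/L$. Encoding takes time $ML^{O(1)}$, and decoding takes time $q^{(2+o(1))L}$.
\end{lemma}

\begin{proof}
\emph{Error probability.} Fix a message and consider random tables. The stored strands $X_i=E_i(v_i)$ are independent with law $P$. Let $G_i$ be the score of $X_i$ on its own reads. At level $\ell$, we call strand $i$
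\begin{itemize}
\item \emph{weak} if $G_i\le(\ell+1)w$;
\item \emph{confused} if $G_P(E_i(v);Y_{[N]})>(\ell+1)w$ for some $v\ne v_i$ that agrees with $v_i$ on the levels above $\ell$.
\end{itemize}

In the Poisson model, the $G_i$ are independent copies of $G$. By Hoeffding's inequality and \eqref{eq:poisson}, a given group has more than $n(1-\theta_\ell+1/L)$ weak strands with probability at most $\e\sqrt N\exp(-2n/L^2)$.

Now condition on all stored strands and all reads, and suppose that $Z\le L^3$. The unused table entries are still independent with law $P$. So the strands are confused independently, and by Markov's inequality each is confused with probability at most
\[
2^{\ell w}\cdot Z\,2^{-(\ell+1)w}=Z/n\le1/L .
\]
A given group therefore has more than $2n/L$ confused strands with probability at most $\exp(-2n/L^2)$.

We have $n\ge L^4$, and there are at most $MJ$ pairs of a group and a level. By Lemma~\ref{lem:alarm}, except with probability
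\[
\frac{\exp(\e^c-1)}{L^3}+\frac1M+MJ(1+\e\sqrt N)\,\e^{-2L^2}=O(L^{-3}),
\]
both counts obey their bounds in all groups and levels, and $|A(X_i)|\le D$ for all $i$. In that case $\widetilde G(X_i)\ge G_i$ for all $i$.

Assume this, and assume that the levels above $\ell$ were decoded correctly. A strand that is neither weak nor confused yields the correct symbol, and only a confused strand can yield a wrong one. The numbers $s$ of erasures and $t$ of errors in a group thus satisfy
\[
s+2t=(s+t)+t\le n(1-\theta_\ell+1/L)+2\cdot2n/L .
\]
If $k_\ell>0$, this is at most $n-k_\ell$ by \eqref{eq:dim}, and the outer decoder succeeds. By induction, all levels are recovered. Averaging over the messages and applying Markov's inequality to the tables proves the claim on the error probability.

\emph{Rate.} By \eqref{eq:range}, $\Pr(G>t)\le q^L2^{-t}$. Since $(J+2)w\ge\lambda+w$, we get $\Phi(P)=O(L)$ and
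\[
w\sum_{\ell=1}^J\theta_\ell\ge\int_{2w}^{(J+2)w}\Pr(G>t)\,dt\ge\Phi(P)-2w-1 .
\]
By \eqref{eq:dim}, each group stores at least $n(\Phi(P)-2w-1-8\log q)$ bits. Leaving out fewer than $n$ strands costs $O(nL)=o(M)$ bits.

\emph{Time.} The outer codes have length $O(L^4)$, so all outer encoding and decoding takes time $ML^{O(1)}$. All sets $A(x)$ are found in time $O(Nq^L)$. For one $x$ with $|A(x)|\le D$, the densities of all subsets of $A(x)$ take time $O(D2^Dq^L)$. The recursion
\[
F_P(x;y_S)=\min_{\emptyset\ne B\subseteq S}\big(\imath_P(x;y_B)-m+F_P(x;y_{S\setminus B})\big)
\]
then gives the score in $O(3^D)$ steps. Testing the candidates takes $O(JMq^L)$ look-ups. The bound follows from $D=o(L)$ and $M\le q^L$.
\end{proof}

We turn to the converse. The strands of an arbitrary codeword may be close to each other, so a read need not identify its origin. The next lemma shows that such ambiguous reads are already explained by a small sample of the strands. A related approximation of the law of one read, for the BSC, is used in \cite{lr}. For a tuple $\bu$ of strands, let $W_\bu$ be the average of $W(\cdot|u)$ over its entries $u$.

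\begin{lemma}\label{lem:sketch}
Let $k=\lceil M/L\rceil$ and $\x\in\cX^M$. Let $I$ be uniform on $[M]$ and $Y\sim W(\cdot|x_I)$. There is $\bu\in\cX^k$ such that, with probability at least $1-4/L$,
\[
W_\x(Y)\le\max\Big\{\frac{L^2}{M}W(Y|x_I),\ 2L\,W_\bu(Y)\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $\bu=(x_{i_1},\dots,x_{i_k})$ with independent uniform indices. It suffices to bound the failure probability by $4/L$, conditionally on $Y=y$ and on average over $\bu$. Let
\[
\alpha_i=\Pr(I=i|Y=y)=\frac{W(y|x_i)}{MW_\x(y)},
\]
and put $\alpha_i'=\alpha_i\mathbf 1\{\alpha_i<L^{-2}\}$ and $\sigma=\sum_i\alpha_i'$. The inequality fails exactly when $\alpha_I<L^{-2}$ and $W_\bu(y)/W_\x(y)<1/(2L)$. These events are independent, and the first has probability $\sigma$. So we may assume $\sigma\ge1/L$. We have
\[
\frac{W_\bu(y)}{W_\x(y)}\ge V:=\frac Mk\sum_{l=1}^k\alpha'_{i_l},
\]
where $\Exp V=\sigma$ and $\mathrm{Var}\,V\le(M/k)\sum_i(\alpha_i')^2\le\sigma/L$. The second event implies $V<\sigma/2$, which has probability at most $4/(L\sigma)$ by Chebyshev's inequality. Multiplying by $\sigma$ gives $4/L$.
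\end{proof}

We now compare the output law of every codeword with one fixed measure, as in the change-of-measure converses of \cite{ppv}.

\begin{lemma}\label{lem:converse}
There is a constant $a_1$ such that the following holds whenever $\min_xP(x)\ge q^{-2L}$. Every code that stores at least $M(\max_xf_P(x)+a_1\log L)$ bits is decoded correctly with probability at most $\exp(-\Omega(M/L^2))$.
\end{lemma}

\begin{proof}
A \emph{pattern} $\omega=(S_0,S_1,\pi)$ consists of two disjoint subsets of $[N]$ and a partition $\pi$ of the remaining indices. It is determined by stating for each $j$ that $j\in S_0$, that $j\in S_1$, or that $j$ is the first element of its block, or else by naming that first element. Giving weight $1$ to the first three options and weight $1/M$ to each of the at most $N$ names, we find
\[
\sum_\omega\prod_{B\in\pi}M^{1-|B|}\le(3+c)^N .
\]
Let $W_0$ be the average of $W(\cdot|x)$ over $x\in\cX$, and let $k=\lceil M/L\rceil$. Then
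\begin{multline*}
\Lambda(y_{[N]})=\frac{|\cX|^{-k}}{(3+c)^N}\sum_{\bu\in\cX^k}\sum_\omega\ \prod_{j\in S_0}W_0(y_j)\\
\cdot\prod_{j\in S_1}W_\bu(y_j)\prod_{B\in\pi}M^{1-|B|}Q_P(y_B)
\end{multline*}
is a measure on $\cY^N$ of total mass at most $1$.

Fix a codeword $\x$. Its reads are independent with law $W_\x$. Take $\bu$ from Lemma~\ref{lem:sketch}, and build a pattern from the origins and the reads as follows. Let $S_2$ be the set of all $j$ with $W_\x(Y_j)\le L^2W(Y_j|x_{I_j})/M$. Let $S_1$ be the set of the other $j$ with $W_\x(Y_j)\le2LW_\bu(Y_j)$, and let $S_0$ be the rest. For each $i$, split $\{j\in S_2:I_j=i\}$ by a partition that attains the minimum in \eqref{eq:F} for $x_i$. These blocks together form $\pi$.

For $j\in S_0$, we use $W_\x\le q^LW_0$. For a block $B$ with origin $i$, we have
\[
\frac{\prod_{j\in B}W_\x(Y_j)}{M^{1-|B|}Q_P(Y_B)}\le L^{2|B|}\,2^{\imath_P(x_i;Y_B)-m}.
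\]
The exponents $\imath_P(x_i;Y_B)-m$ of the blocks with origin $i$ add up to at most $G_i$, the score of $x_i$ on all its own reads. Keeping only the term $(\bu,\omega)$ of $\Lambda$, we obtain
\begin{multline}\label{eq:ratio}
\log\frac{\prod_jW_\x(Y_j)}{\Lambda(Y_{[N]})}\le(k+|S_0|)\lambda+N\log(3+c)\\
+2N\log L+\sum_{i=1}^MG_i .
\end{multline}

Each $j$ belongs to $S_0$ independently, with probability at most $4/L$. So $|S_0|\le5N/L$ except with probability $\exp(-2N/L^2)$. In the Poisson model, the $G_i$ are independent, have means $f_P(x_i)$, and lie in $[0,2\lambda]$ by \eqref{eq:range}. By Hoeffding's inequality and \eqref{eq:poisson}, $\sum_iG_i\le M\max_xf_P(x)+M$ except with probability $\e\sqrt N\exp(-M/(2\lambda^2))$.

Hence, for every codeword, \eqref{eq:ratio} is at most
\[
t_0=M\big(\max_xf_P(x)+O(\log L)\big)
\]
except with probability $\delta=\exp(-\Omega(M/L^2))$. A message with decoding region $\mathcal D$ is therefore decoded correctly with probability at most $\delta+2^{t_0}\Lambda(\mathcal D)$. The regions are disjoint, so the average over the messages is at most $\delta+2^{t_0-RML}$. For large enough $a_1$, the last term is at most $2^{-M}$.
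\end{proof}

Lemma~\ref{lem:code} involves the average of $f_P$, while Lemma~\ref{lem:converse} involves its maximum. We reconcile them with the multiplicative-weights method \cite{fs}, which also constructs the input distribution.

\begin{lemma}\label{lem:balance}
A randomized algorithm with expected running time $q^{2L}L^{O(1)}$ outputs distributions $P$ and $\bar P$ with $\min_x\bar P(x)\ge q^{-2L}$ such that, with probability at least $1-L^{-2}$,
\[
\max_xf_{\bar P}(x)\le\Phi(P)+O(\log L).
\]
\end{lemma}

\begin{proof}
Let $T=L^3$ and $\eta=L^{-2}$, and let $\mu_1$ be uniform on $\cX$. In round $t\in[T]$, put
\[
P_t=(1-1/L)\mu_t+\mu_1/L .
\]
Then $P_t\ge q^{-2L}$, so all scores lie in $[0,2\lambda]$. For every $x$, let $g_t(x)$ be the mean of $L^4$ independent samples of $G_{P_t}(x;Y_{[d]})$. Set $\mu_{t+1}(x)\propto\mu_t(x)\e^{\eta g_t(x)}$ and $\bar g_t=\sum_x\mu_t(x)g_t(x)$. The output is $\bar P=\frac1T\sum_tP_t$, together with $P=P_t$ for a round $t$ with the largest $\bar g_t$.

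A sample with $d$ reads costs $O((d+1)2^dq^L+3^d)$ operations, which is $O(q^L)$ in expectation. This gives the running time. By Hoeffding's inequality and a union bound, $|g_t(x)-f_{P_t}(x)|\le1$ for all $t$ and $x$, except with probability $\exp(-\Omega(L^2))$. On this event, $|\bar g_t-\Phi(P_t)|\le1+2\lambda/L$.

Hoeffding's lemma for a variable in $[0,2\lambda]$ gives
\[
\ln\sum_x\mu_t(x)\e^{\eta g_t(x)}\le\eta\bar g_t+\eta^2\lambda^2/2 .
\]
Summed over $t$, the left-hand sides equal $\ln\sum_x\mu_1(x)\e^{\eta\sum_tg_t(x)}$. Keeping a single term $x$, we get
\[
\frac1T\sum_tg_t(x)\le\max_t\bar g_t+\frac{\eta\lambda^2}2+\frac{\ln|\cX|}{\eta T}\le\Phi(P)+O(1).
\]
Finally, $\bar P\ge P_t/T$ for each $t$. So \eqref{eq:mix} yields
\[
f_{\bar P}(x)\le\frac1T\sum_tf_{P_t}(x)+c\log T\le\Phi(P)+O(\log L).\qedhere
\]
\end{proof}

\subsection{Proof of Main Statement}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
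Let $P$ and $\bar P$ satisfy the inequality of Lemma~\ref{lem:balance}. By Lemma~\ref{lem:converse} for $\bar P$, there is a constant $a_2$ such that every code with at least
\begin{equation}\label{eq:limit}
M(\Phi(P)+a_2\log L)
\end{equation}
bits is decoded correctly with probability at most $\exp(-\Omega(M/L^2))$. Since $\Phi(P)\le\Phi^*$, this proves the first claim of (ii) for large enough $a$. The second claim is Lemma~\ref{lem:converse} itself.

For any distribution $P'$, Lemma~\ref{lem:code} provides a code with at least $M(\Phi(P')-O(\log L))$ bits and error probability at most $1/L$. This number of bits must be smaller than \eqref{eq:limit}. Taking the supremum over $P'$, we conclude that
\[
\Phi(P)\ge\Phi^*-O(\log L).
\]
Lemma~\ref{lem:code} for $P$ now gives the rate, the error probability, and the encoding and decoding times in (i).

To construct the code, we first run the algorithm of Lemma~\ref{lem:balance}. We then estimate the $\theta_\ell$ from $L^4$ samples of $G$. Except with probability $2J\e^{-2L^2}$, all estimates $\hat\theta_\ell$ are within $1/L$ of their targets, and then $k_\ell=\lfloor n(\hat\theta_\ell-6/L)\rfloor^+$ satisfies \eqref{eq:dim}. Last, we draw the $M2^{Jw}\le q^{2L}$ table entries. The three steps take expected time $q^{2L}L^{O(1)}$, and they all succeed with probability $1-O(L^{-2})$.
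\end{proof}

\section{Numerical Results}
Table~\ref{tab:rates} compares the asymptotic rates for the BSC with $p=0.1$ and $\beta=1/20$. All values are rounded from the data of the rate plot in \cite{lwp}, with the index rates chosen there. The last row is the capacity $C^\circ$, which our codes attain by Corollary~\ref{cor:bsc}. For $c=4$, for example, the rate with one strand per inner block rises from $0.614$ to $0.808$, while the scheme of \cite{lwp} is limited to $0.776$ for every block size.

\begin{table}
\centering
\caption{Rates for $p=0.1$ and $\beta=1/20$ as $M\to\infty$}\label{tab:rates}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcccccc}
\toprule
$c$ & 1 & 2 & 4 & 6 & 8 & 10\\
\midrule
\cite{lwp}, $K=1$ & 0.307 & 0.418 & 0.614 & 0.753 & 0.822 & 0.873\\
\cite{lwp}, $K=100$ & 0.300 & 0.510 & 0.730 & 0.828 & 0.883 & 0.909\\
\cite{lwp}, $K\to\infty$ & 0.364 & 0.574 & 0.776 & 0.871 & 0.909 & 0.931\\
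Theorem~\ref{thm:main}, $K=1$ & 0.371 & 0.591 & 0.808 & 0.892 & 0.926 & 0.940\\
\bottomrule
\end{tabular}
\end{table}

For a denser pool, take $p=0.1$, $\beta=0.4$, and $c=2$. The theorem of \cite{lwp} does not apply, since $1-h(2p)\approx0.278$. Here $C_1,\dots,C_4\approx0.531$, $0.742$, $0.862$, $0.922$, and the term $d(C_1-\beta)$ is strictly smaller than $C_d-\beta$ exactly for $d=2,3$. The multilevel codes achieve $C\approx0.254$, and no code achieves $C^\circ\approx0.288$.

\begin{thebibliography}{99}
\bibitem{heckel} R.~Heckel, I.~Shomorony, K.~Ramchandran, and D.~N.~C. Tse, ``Fundamental limits of DNA storage systems,'' in \emph{Proc. ISIT}, 2017.
\bibitem{upper} A.~Lenz, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi, ``An upper bound on the capacity of the DNA storage channel,'' in \emph{Proc. ITW}, 2019.
\bibitem{achieving} A.~Lenz, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi, ``Achieving the capacity of the DNA storage channel,'' in \emph{Proc. ICASSP}, 2020.
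\bibitem{drawing} A.~Lenz, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi, ``The noisy drawing channel: Reliable data storage in DNA sequences,'' \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem{wm} N.~Weinberger and N.~Merhav, ``The DNA storage channel: Capacity and error probability bounds,'' \emph{IEEE Trans. Inf. Theory}, 2022. Theorem numbers refer to arXiv:2109.12549.
\bibitem{lr} J.~Liu and N.~Raviv, ``The capacity of the noisy torn paper channel and the noisy shuffling channel,'' arXiv:2610.19300, 2026.
\bibitem{goyal} K.~Goyal, S.~Pearson, J.~Ribeiro, and S.~Kas Hanna, ``The synthesis-sequencing channel for DNA-based data storage,'' arXiv:2606.07216, 2026.
\bibitem{welter} L.~Welter, I.~Maarouf, A.~Lenz, A.~Wachter-Zeh, E.~Rosnes, and A.~Graell i Amat, ``Index-based concatenated codes for the multi-draw DNA storage channel,'' arXiv:2212.10402, 2022.
\bibitem{lwp} A.~Lenz, L.~Welter, and S.~Puchinger, ``Achievable rates of concatenated codes in DNA storage under substitution errors,'' arXiv:2005.00051, 2020.
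\bibitem{gw} H.-P. Wang and V.~Guruswami, ``Geno-weaving: Low-complexity capacity-achieving DNA storage,'' arXiv:2409.00889, 2024.
\bibitem{bz} E.~L. Blokh and V.~V. Zyablov, ``Coding of generalized concatenated codes,'' \emph{Probl. Inf. Transm.}, 1974.
\bibitem{zinoviev} V.~A. Zinoviev, ``Generalized cascade codes,'' \emph{Probl. Inf. Transm.}, 1976.
\bibitem{codedindex} N.~Weinberger, ``Error probability bounds for coded-index DNA storage systems,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{mu} M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge Univ. Press, 2005.
\bibitem{dobrushin} R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, 1967.
\bibitem{fd} D.~Fertonani and T.~M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, 1975.
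\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{fs} Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, 1997.
\end{thebibliography}

\end{document}
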